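# Mesh Dependence of Davidson and Krylov Iterations Preconditioned by Standard V-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider symmetric multigrid V-cycles with linear or multilinear interpolation on uniformly refined meshes, with constant stencils inside each coarse cell and a smoother whose symbol is nonzero at certain dyadic frequencies. For the finite difference Laplacian this includes any fixed number of damped Jacobi sweeps in dimension $d\ge2$, or of red–black Gauss–Seidel sweeps in dimension $d\ge3$. With such a preconditioner the generalized Davidson algorithm is not mesh-independent. For a smooth initial vector that is not an eigenvector and has Rayleigh quotient below the second eigenvalue, a fixed reduction of the Euclidean residual takes $\Theta(\log(1/h))$ iterations, with or without restarts. For a linear system with a Lipschitz right side, every Krylov method started from zero, including GMRES, makes asymptotically no progress in that norm for $c\log(1/h)$ iterations. Over the same range, convergence in the energy norm is no faster than linear. For finite differences on the square and the cube we also give a smoother that makes the V-cycle consistent and stable in the Euclidean norm.

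*Keywords:* Generalized Davidson Algorithm; Mesh Independence; Multigrid V-Cycle; Krylov Methods; Subdivision

## 1. Introduction

Our aim is to determine how many iterations the generalized Davidson algorithm needs when its preconditioner is a multigrid V-cycle. The theorem of [Kelley et al., 2020] says that the residual histories converge under mesh refinement if the discretization and the preconditioner are consistent and stable. The last example in that paper is a real space electronic structure computation, preconditioned by a V-cycle for the kinetic energy. The hypotheses on the preconditioner were left unverified for that example, and the computations suggested that they hold.

We show that for standard V-cycles the conclusion itself is false. Under Assumptions 2.1–2.3, and for smooth data, we prove the following.

- Unless the initial vector is an eigenvector, the Euclidean residual at each fixed iteration $k\ge1$ grows like a power of $1/h$. If the initial Rayleigh quotient is below the second eigenvalue, the iteration count has exact order $\log(1/h)$ (Theorem 2.1 and Corollary 2.1).
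- For a linear system, no vector in the preconditioned Krylov space of dimension $c\log(1/h)$ has relative residual below $1-o(1)$ (Theorem 2.3). So no choice of acceleration parameters removes the logarithm.
- In the last two situations, convergence in the energy norm is no faster than linear during those iterations.

The growth can be very slow (§ 3.3). The assumptions do not cover lexicographic Gauss–Seidel, red–black Gauss–Seidel in two dimensions, or interpolation of higher order.

**The algorithm.** We seek the smallest eigenvalue $\lambda^*$ of $H=A+V$. Here $A$ is a discrete second order elliptic operator, and $V$ is multiplication by the nodal values of a real Lipschitz function. The second eigenvalue is $\lambda_2^*$, and $B\approx A^{-1}$ is one V-cycle.

> **Algorithm 1.** Given a unit vector $u_0$, let $\mathcal U_0=\operatorname{span}(u_0)$. For $k=0,1,\dots$
>
> 1. Let $\lambda_k$ be the lowest Ritz value of $H$ on $\mathcal U_k$, with unit Ritz vector $u_k$.
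> 2. Set $r_k=(H-\lambda_k)u_k$ and $t_k=Br_k$.
> 3. Choose any subspace $\mathcal U_k'$ with $u_k\in\mathcal U_k'\subset\mathcal U_k$, and set $\mathcal U_{k+1}=\mathcal U_k'+\operatorname{span}(t_k)$.

If $r_k=0$ we keep $u_k$ from then on. The choice $\mathcal U_k'=\mathcal U_k$ gives the generalized Davidson algorithm. Other choices give its restarted forms, preconditioned steepest descent, and single-vector LOBPCG [Knyazev, 2001].

**The meshes.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope. It is divided into finitely many *cells*, which are either all axis-parallel boxes (case Q) or all simplices (case P). Uniform refinement gives conforming meshes of levels $j=0,\dots,L$. We put $h_j=2^{-j}$ and $h=h_L$.

Uniform means that each cell has affine coordinates in which its level $j$ nodes are the points of $h_j\mathbb Z^d$ in the cell, and its elements are cut out by the hyperplanes $w\cdot x\in h_j\mathbb Z$, $w\in\mathcal W$. Here
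$$\mathcal W=\{e_i\}\ \text{ in case Q},\qquad \mathcal W=\{e_i\}\cup\{e_i-e_l:i<l\}\ \text{ in case P}.$$
Inside a cell we always use these coordinates. Let $\mathcal N$ be the space of affine functions, enlarged in case Q by the products $x_ix_l$, $i\ne l$. The polynomials of degree at most two are the direct sum of $\mathcal N$ and the span of $q_w(x)=(w\cdot x)^2$, $w\in\mathcal W$.

Let $X_j\subset H_0^1(\Omega)$ be the space of piecewise multilinear (Q) or linear (P) functions of level $j$, identified with their nodal values. It carries the lumped $L^2$ scalar product. On $X_L$ we write $(\cdot,\cdot)$ and $\|\cdot\|$. This is the scaled Euclidean norm used in termination criteria. The interpolation $P_j:X_{j-1}\to X_j$ is the inclusion.

**The V-cycle.** The operators $A_j$ on $X_j$ are symmetric, and $(A_jv,v)$ is equivalent to $\|v\|_{H^1}^2$ uniformly in $j$. Post-smoothing, with all sweeps combined, is $x\leftarrow x+N_j(f-A_jx)$. Pre-smoothing uses $N_j^*$. With
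$$S_j=I-N_jA_j,\qquad \bar N_j=N_j+N_j^*-N_jA_jN_j^*=A_j^{-1}-S_jA_j^{-1}S_j^*,$$
the V-cycle is $B=B_L$, where
$$B_0=A_0^{-1},\qquad B_j=\bar N_j+S_jP_jB_{j-1}P_j^*S_j^*. \tag{1}$$

### 1.1. Earlier Results

The classical theory bounds the spectrum of $BA$ independently of $h$ [Braess and Hackbusch, 1983, Bramble and Pasciak, 1993, Brenner, 2002]. This gives uniform rates in the energy norm for conjugate gradients, and uniform rates for the Ritz values of preconditioned eigensolvers [Oliveira, 1999, Knyazev and Neymeyr, 2003].

Residual norms require more. The hypotheses on the preconditioner in [Kelley et al., 2020, Assumption 2.1, parts 1c and 2] are, in our notation,
$$\|HB\|,\ \|BH\|,\ \|B\|,\ \|H^{-1}\|\le C,\qquad \lim_{h\to0}\|H(BE^hf-E^hM^{-1}f)\|=0. \tag{2}$$
Here $E^h$ is the discretization map and $M$ is a limiting preconditioner. The distinction between such norm bounds and spectral bounds goes back to [Faber et al., 1990, Manteuffel and Parter, 1990].

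For the W-cycle with enough smoothing and full elliptic regularity, uniform convergence in the Euclidean norm is classical [Bank and Dupont, 1981, Hackbusch, 1985]. The preprint [arXiv:2612.47065] treats $L^p$ and $W^{1,p}$ norms, and finds logarithmic growth of the maximum norm of the W-cycle for linear elements. The divergent V-cycles of [Wong, 2026] arise under the axioms for cell-centered discretizations. Ours are optimal preconditioners in the energy norm.

Failure of (2) alone would not settle our question. An operator norm may be large only on exceptional vectors, and a Krylov or Davidson method may cancel the bad components. We must rule this out for fixed smooth data and for a number of iterations that grows with $L$.

Several ingredients are borrowed. The additive form (5) of the V-cycle is standard [Vassilevski, 2008]. Grid transfers have been studied as subdivision schemes in [Oswald, 1997, Charina et al., 2016]. The link between smoothness of a subdivision limit and generation of polynomials is in [Cavaretta et al., 1991]. Our test functions are modeled on Riesz products [Zygmund, 1959]. The new step is a family of weighted averages that decay across the levels and continue to do so after repeated application of the V-cycle.

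In § 2 we state and prove the results. In § 3 we verify the assumptions for standard methods and give a smoother for which (2) holds.

## 2. Mesh Dependence Theorems

**Assumption 2.1.** *There is $\rho_0$ with the following property. In each cell, the rows and columns of $h_j^2A_j$ and $h_j^{-2}N_j$ that belong to nodes farther than $\rho_0h_j$ from the cell boundary are those of real finite-range operators on $\mathbb Z^d$ that do not depend on $j$. Moreover:*

1. *The operator for $A_j$ is a convolution that annihilates $\mathcal N$.*
2. *The operator for $N_j$ commutes with $n\mapsto-n$. Either (i) it is a convolution, or (ii) we are in case Q, $d\ge3$, and it commutes with translations by vectors with even coordinate sum.*

Alternative (ii) allows red–black smoothers. Let $\mathbf 1=(1,\dots,1)$. In each cell the lattice version $S$ of $S_j$ satisfies
$$Se^{i\theta\cdot n}=s(\theta)e^{i\theta\cdot n}+\tilde s(\theta)e^{i(\theta+\pi\mathbf 1)\cdot n}.$$
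Here $s$ and $\tilde s$ are real even trigonometric polynomials, $s(0)=1$, and $\tilde s=0$ in alternative (i).

**Assumption 2.2.** *$\bar N_j\ge0$ and $cA_j^{-1}\le B_j\le CA_j^{-1}$, uniformly in $j$.*

**Assumption 2.3.** *In each cell, $s(2^{-l}\pi w)\ne0$ for all $w\in\mathcal W$ and all integers $l\ge0$.*

Assumption 2.2 says that the V-cycle is optimal in the usual sense. Interpolating $q_w$ leaves an error of frequency $\pi w$. Assumption 2.3 says that no later smoothing removes that error exactly.

The operator $A$ may be $A_L$. It may also be the level $L$ member of a second symmetric, $H^1$-equivalent family that satisfies part 1 of Assumption 2.1, such as a high order difference Laplacian. We write
$$\|v\|_1=(Av,v)^{1/2},\qquad \|r\|_{-1}=(A^{-1}r,r)^{1/2}.$$
The inverse inequality gives $\|r\|\le Ch^{-1}\|r\|_{-1}$. We measure smoothness of data by
$$\|g\|_*^2=\|g\|^2+h^{d-2}\sum|g(x+he_i)-g(x)|^2,$$
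where the sum is over neighboring nodes of one cell that are both farther than $\rho_0h$ from its boundary. Note that $\|v\|_*+\|Vv\|_*\le C\|v\|_1$. Throughout, $c$ and $C$ denote positive constants independent of $h$, of the levels, and of the iteration index.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold. Suppose that for some $\gamma>0$ and all small $h$,*
$$\|u_0\|=1,\qquad \|Au_0\|_*\le1/\gamma,\qquad \|r_0\|_{-1}\ge\gamma .$$
*There is $\delta>0$ such that Algorithm 1, with any choice of the spaces $\mathcal U_k'$, has the following properties.*

1. *For each fixed $k\ge1$, $\|r_k\|\ge h^{-\delta}$ for all sufficiently small $h$.*
2. *Suppose also that $\lambda_0\le\lambda_2^*-\gamma$. Then $\|r_k\|_{-1}\le Cq^k$ for all $k$, with $q<1$ independent of $h$. For $h$ sufficiently small,*
$$\|r_k\|\ge h^{-\delta}\quad\text{and}\quad \|r_k\|_{-1}\ge C^{-k}\qquad\text{for }1\le k\le c\log(1/h).$$

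For the standard difference Laplacian, one may take $u_0$ to be the normalized nodal values of any function in $C^3(\bar\Omega)$ that vanishes on $\partial\Omega$ and is neither zero nor an eigenfunction of $-\Delta+V$.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, let $0<\tau<1$ and let $K$ be the first index with $\|r_K\|\le\tau\|r_0\|$. Then $K\to\infty$ as $h\to0$. In the situation of part 2, for $h$ sufficiently small,*
$$c\log(1/h)\le K\le C\log\big(1/(h\tau)\big).$$

*Proof.* We have $c\le\|r_0\|\le C$, so the lower bounds follow from the theorem. The upper bound follows from $\|r_k\|\le Ch^{-1}q^k$. $\square$

Theorem 2.1 rests on an inequality for anything built from repeated V-cycles. Let $\Theta\ge1$. We call $v_1,\dots,v_k\in X_L$ *$\Theta$-admissible* if
$$v_i=B\Big(g_i+\sum_{1\le l<i}c_{il}Av_l\Big),\qquad |c_{il}|\le\Theta,\qquad \|g_i\|_*\le\Theta^i .$$
For $\eta>0$ put
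$$\|r\|_{(\eta)}=\inf\{\|r'\|+\eta^{-1}\|r''\|_{-1}:r=r'+r''\}\le\min(\|r\|,\eta^{-1}\|r\|_{-1}).$$

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold. There are $\delta_0\in(0,1]$ and $C$, independent of $\Theta$, such that every $\Theta$-admissible sequence satisfies*
$$\|v_k\|_1\le C\eta^{\delta_0}\big(\|Av_k\|_{(\eta)}+(C\Theta)^k\big)\qquad\text{for }h\le\eta\le1. \tag{3}$$

In § 2.1 we construct an averaging filter with a small complex parameter $\alpha$, which multiplies second derivatives by about $1-\alpha$ on each level. In § 2.2 we show that averages of $Av_k$ inherit this behavior, so they decay when $\operatorname{Re}\alpha$ is positive and comparable to $|\alpha|$. The $L^2$ norm of the averaging kernel grows only by $1+O(|\alpha|^2)$ per level. In § 2.3 subharmonicity turns this difference of orders into a bound at $\alpha=0$.

### 2.1. An Averaging Filter

We fix a cell and work on $\mathbb Z^d$, with $|n|$ the maximum norm. A trigonometric polynomial also denotes the convolution with that symbol. Define $(Uv)(2n)=2^dv(n)$, with $Uv=0$ at all other points.

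Interpolation is $P=pU$, where $p$ is real and even, $|p|\le1$, and $p(tw)=\cos^2(t/2)$ for $w\in\mathcal W$. In case Q, $p$ equals
$$b(\theta)=\prod_i\cos^2(\theta_i/2).$$
Smoothed interpolation is $SP=mU$, with $m(\theta)=s(\theta)p(\theta)+\tilde s(\theta+\pi\mathbf 1)p(\theta+\pi\mathbf 1)$. In both alternatives of Assumption 2.1,
$$m(tw)=s(tw)\cos^2(t/2).$$

On $[-\pi,\pi]^d$ we have $|m|\le e^{C|\theta|^2}$ and $b\le e^{-c|\theta|^2}$. So we can fix an integer $r_*$ such that
$$y_0=mp^2b^{r_*}\quad\text{and}\quad\mu=y_0m\qquad\text{satisfy}\qquad|y_0|\le b^3,\quad 0\le\mu\le b^3.$$
In particular $y_0(0)=1$, and $y_0$ vanishes at the other points of $\{0,\pi\}^d$.

Let $\mathbf e$ be the unit sequence at the origin. For $y=\mu$ or $y=y_0$, the sequence $(yU)^l\mathbf e$ is supported in $|n|\le C2^l$, and
$$((yU)^l\mathbf e)(n)=(2\pi)^{-d}\int_{2^l[-\pi,\pi]^d}e^{i\xi\cdot n/2^l}\prod_{j=1}^ly(2^{-j}\xi)\,d\xi. \tag{4}$$
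The identity $\prod_{j=1}^l\cos(2^{-j-1}t)=\sin(t/2)/(2^l\sin(2^{-l-1}t))$ bounds the product in (4) by $C\prod_i(1+|\xi_i|)^{-6}$. Hence the differences of order $\nu\le3$ of this sequence are $O(2^{-\nu l})$.

Let $\mathcal V$ be the space of complex sequences with finite norm $\|v\|_{\mathcal V}=\sup_n2^{-|n|}|v(n)|$.

**Lemma 2.1.** *There are a real even trigonometric polynomial $y_1$ and a constant $C_0$ with the following properties. We have $y_1(0)=0$, and $y_1(\pi\mathbf 1)=0$ in alternative (ii). For sufficiently small $a>0$ and complex $\alpha$ with $|\alpha|=a$, put*
$$y_\alpha=y_0+\alpha y_1,\qquad T_\alpha=4y_\alpha SP,\qquad \Lambda_0=e^{C_0a^2},\qquad\Lambda=\Lambda_0e^{-\operatorname{Re}\alpha}.$$
*Then $T_\alpha\mathcal N\subset\mathcal N$, and for all $l\ge0$,*
$$\|T_\alpha^l\|_{\mathcal V/\mathcal N}\le C(a)\Lambda^l,\qquad \|(y_\alpha U)^l\mathbf e\|_{\ell^2}\le2^{dl/2}\Lambda_0^l .$$

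*Proof.* Interpolation reproduces $\mathcal N$, the operator $S$ is the identity on $\mathcal N$, and even convolutions preserve $\mathcal N$. So $T_\alpha$ acts on $\mathcal V/\mathcal N$, and it is bounded there.

*The powers of $T_0=4\mu U$.* Define $\Phi$ by $\hat\Phi(\xi)=\prod_{j\ge1}\mu(2^{-j}\xi)\ge0$. By (4), $\Phi$ is a compactly supported $C^3$ function. For $v\in\mathcal V$ let $F_v(x)=\sum_nv(n)\Phi(x-n)$.

For $l\ge1$, the third differences of $T_0^lv$ at $n$ are bounded by $C2^{-l}2^{|n|/2}\|v\|_{\mathcal V}$. Subtract from $T_0^lv$ the quadratic polynomial with the same differences of order at most two at the origin. The remainder is bounded by $C2^{-l}(1+|n|)^32^{|n|/2}\|v\|_{\mathcal V}$.

The second differences at the origin involve a fixed finite set of entries of $v$. By (4) and dominated convergence, they tend to the second derivatives of $F_v$ at $0$. Hence, in operator norm on $\mathcal V/\mathcal N$,
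$$T_0^l\to Z,\qquad (Zv)(n)=\tfrac12\,n^T\nabla^2F_v(0)\,n .$$
It follows that $Z$ is a projection, that $T_0Z=ZT_0=Z$, and that $T_0$ has spectral radius less than one on $\ker Z$.

Put $\chi_w(n)=(-1)^{w\cdot n}$. On functions of $w\cdot n$, the operator $P$ is one-dimensional linear interpolation. Thus $4Pq_w=q_w+(1-\chi_w)/2$, and
$$4SPq_w=q_w-\tfrac12s(\pi w)\chi_w+R_w.$$
Here $R_w$ is constant in alternative (i), and lies in $\operatorname{span}(1,\chi_{\mathbf 1},\chi_{w+\mathbf 1})$ in alternative (ii). Therefore $T_0q_w=q_w$ modulo $\mathcal N$, and the $q_w$ form a basis of the range of $Z$.

*Choice of $y_1$.* Poisson summation gives
$$F_{\chi_w}(x)=\sum_{\xi\in\pi w+2\pi\mathbb Z^d}\hat\Phi(\xi)e^{i\xi\cdot x}.$$
The function $\hat\Phi$ has the factor $\prod_jp(2^{-j}\xi)$, which is the Fourier transform of the nodal basis function. The finite element interpolant of $\chi_w$ depends only on $w\cdot x$. So on $\pi w+2\pi\mathbb Z^d$ that factor vanishes except at odd multiples of $\pi w$. Consequently
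$$Z\chi_w=-\beta_wq_w,\qquad \beta_w=\frac{\pi^2}2\sum_{l\text{ odd}}l^2\hat\Phi(l\pi w).$$
Assumption 2.3 gives $\hat\Phi(\pi w)>0$, so $\beta_w>0$.

The points $\pi w$ are distinct and nonzero modulo $2\pi$. Choose a combination $y_1$ of the functions $b(\cdot-\omega)$, $\omega\in\{0,\pi\}^d$, with
$$y_1(\pi w)=-\frac{2}{s(\pi w)\beta_w}\qquad(w\in\mathcal W)$$
and with $y_1=0$ at the remaining points of $\{0,\pi\}^d$. In alternative (ii) the remaining points include $\pi\mathbf 1$ and $\pi(w+\mathbf 1)$, because $d\ge3$. For $T'=4y_1SP$ we obtain $ZT'q_w=-q_w$, that is, $ZT'Z=-Z$.

*The powers of $T_\alpha$.* Give $\ker Z$ an equivalent norm in which $T_0$ has norm $\vartheta<1$. Write $v=v'+v''$ with $v'=Zv$, and use the norm $\|v'\|+\kappa a\|v''\|$. In this norm $T_\alpha v$ is bounded by
$$(|1-\alpha|+C\kappa a^2)\|v'\|+(C/\kappa+\vartheta+Ca)\,\kappa a\|v''\|.$$
Fix $\kappa$ with $C/\kappa+\vartheta<1$. For large $C_0$ and small $a$, both coefficients are at most $\Lambda$. This proves the first estimate.

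*The $\ell^2$ bound.* By Plancherel's theorem,
$$\|y_\alpha U\|_{\ell^2}^2\le2^d\sup_{\theta\in[-\pi/2,\pi/2]^d}\ \sum_{\omega\in\{0,\pi\}^d}|y_\alpha(\theta+\omega)|^2 .$$
We have $\sum_\omega y_0(\theta+\omega)^2\le\sum_\omega b(\theta+\omega)^2=\prod_i(1-\frac12\sin^2\theta_i)$. Also, $\sum_\omega(y_0y_1)(\theta+\omega)$ vanishes at $\theta=0$. So the sum in the display is at most
$$1-c|\theta|^2+Ca|\theta|+Ca^2\le1+C'a^2.$$
Enlarging $C_0$ completes the proof. $\square$

From now on $a$ is fixed, and so small that $(C_0+1)a\le1/(2\pi)$. Then $\Lambda_0/2\le\Lambda\le2\Lambda_0$. All constants below are uniform on the circle $|\alpha|=a$.

### 2.2. Averages of a V-Cycle

Let $\Pi_j=(S_LP_L)\cdots(S_{j+1}P_{j+1})$, with $\Pi_L=I$. Unrolling (1) gives
$$B=B_{>j}+\Pi_jB_j\Pi_j^*,\qquad B_{>j}=\sum_{i>j}\Pi_i\bar N_i\Pi_i^*. \tag{5}$$
Both terms of $B$ are nonnegative. Assumption 2.2 therefore implies
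$$\|B_{>j}A\psi\|_1\le C\|\psi\|_1,\qquad\|\Pi_jv\|_1\le C\|v\|_{H^1}. \tag{6}$$

Fix a level $J\le L$ and put $\Gamma=h_J^{-2-d/2}$. Call a node of level $J$ *good* if it is farther than $Rh_J$ from the boundary of its cell, where $R$ is a large constant. We place the origin at a good node.

All computations in this subsection take place within $Ch_J$ of the origin, and the operators of levels above $J$ have total range $O(h_J)$. For $R$ large we may therefore replace those operators by their lattice versions. We extend $(\cdot,\cdot)$ bilinearly to complex vectors.

Let $Y^{(i)}$ be the convolution $y_\alpha$ with step $h_i$. It acts on functions on level $i$ or any finer level. Put
$$Y_j=Y^{(J+1)}\cdots Y^{(j)},\qquad Y_J=I.$$
Then $Y_j$ is a combination of translations by $h_j\mathbb Z^d$, with weights $2^{-d(j-J)}(y_\alpha U)^{j-J}\mathbf e$. By Lemma 2.1 and the Cauchy–Schwarz inequality,
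$$\sum|\text{weights}|^2\le2^{-d(j-J)}\Lambda_0^{2(j-J)},\qquad\sum|\text{weights}|\le C\Lambda_0^{j-J}. \tag{7}$$

**Local norms.** For a function $r$ on the finest grid let
$$|r|_{j,n}=h_j^{-1-d/2}\sup|(r,\psi)|.$$
The supremum is over $\|\psi\|_1\le1$ with $\psi=0$ at all nodes outside $h_j(n+(-1,1)^d)$. Put $|r|^+_{j,n}=\max_{|n'-n|\le\rho}|r|_{j,n'}$. The constant $\rho$ is large compared with the ranges of all stencils and filters, and is chosen before $R$.

If $\psi$ is supported within $Ch_j$ of $h_jn$, Poincaré's inequality and a partition of unity give
$$|(r,\psi)|\le Ch_j^{1+d/2}\|\psi\|_1|r|^+_{j,n}.$$
With (6) we obtain
$$|AB_{>j}r|_{j,n}\le C|r|_{j,n}^+, \tag{8}$$
$$h_j^{-2}|(\bar N_j\Pi_j^*r)(h_jn)|\le C|r|^+_{j-1,\lfloor n/2\rfloor}, \tag{9}$$
$$|A\Pi_jv|_{j,n}\le Ch_j^{-2}\max_{|n'-n|\le\rho}|(v-q)(h_jn')|\qquad(q\in\mathcal N). \tag{10}$$
For (8), test $r$ with $B_{>j}A\psi$. For (9), test $r$ with $h_j^{-d}\Pi_j\bar N_j$ applied to a nodal unit vector. That test function has energy norm $O(h_j^{1-d/2})$. For (10), use $A\Pi_jq=0$, discard the values of $v-q$ that play no role, and apply (6).

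**Periodic functions.** A red–black smoother turns constants into checkerboards, and we need to factor these out. In alternative (i) let $\mathcal P_j=\{0\}$. In alternative (ii) let $\mathcal P_j$ be spanned by the functions $\exp(2\pi i\,2^l\nu\cdot x)$, where $j\le l<L$ and every entry of $\nu\in\mathbb Z^d$ is odd. Members of $\mathcal P_j$ are $h_j$-periodic and have mean zero on the finest grid. Let $\mathcal P_j^+$ be $\mathcal P_j$ plus the constants. Then
$$AB_{>j}\mathcal P_j^+\subset\mathcal P_j,\qquad Y^{(j)}\bar N_j\Pi_j^*\mathcal P^+_{j-1}\subset\{\text{constants}\}. \tag{11}$$

In alternative (i) this is immediate. In alternative (ii), restrict $\mathcal P_j^+$ to the grids of levels at least $j$, and let $i>j$. The level $i$ smoothers and their adjoints can shift a frequency $2^l\nu$ only by $2^{i-1}\mathbf 1$. This preserves its form if $l<i-1$, and it exchanges the case $l=i-1$ with the constants. Interpolation $P_i$ preserves constants, and shifts frequencies with $l<i-1$ by elements of $2^{i-1}\mathbb Z^d$. Restriction $P_i^*$ maps an exponential to a multiple of itself.

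Hence all factors in (5) of levels above $j$ preserve these spaces. Since $A$ is a convolution that annihilates constants, the first inclusion follows. The second holds because $\mathcal P_{j-1}^+$ restricts on level $j$ to $\operatorname{span}(1,\chi_{\mathbf 1})$, and $y_\alpha(\pi\mathbf 1)=0$.

Now put $\Lambda_1=\Lambda e^{a^2}$, and define
$$M_j(r)=\min_{\zeta\in\mathcal P_j}\ \max_{|n|\le2^{j-J}}2^{-|n|}|Y_jr-\zeta|_{j,n},$$
$$|||r|||=\Gamma\|r\|_{-1}+\max_{J\le j\le L}\Lambda_1^{J-j}M_j(r).$$

**Lemma 2.2.** *For all $r,g\in X_L$,*
$$|||AB(r+g)|||\le C\big(|||r|||+\Gamma\|g\|_*\big).$$

*Proof.* Put $f=r+g$. We first show that there are $\zeta_j\in\mathcal P_j^+$ with
$$\max_{|n|\le2^{j-J}+3\rho}2^{-|n|}|Y_jf-\zeta_j|_{j,n}\le D_j:=M_j(r)+C\Gamma\Lambda^{j-J}(\|r\|_{-1}+\|g\|_*). \tag{12}$$

For the part $r$, take the minimizer $\zeta$ in $M_j(r)$. By (7),
$$|Y_jr|_{j,n}\le Ch_j^{-1-d/2}\Lambda_0^{j-J}\|r\|_{-1}.$$
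The same bound holds for $M_j(r)$, and hence for $|\zeta|_{j,n}=|\zeta|_{j,0}$. For $|n|>2^{j-J}$ the weight $2^{-|n|}$ decays faster than any exponential in $j-J$. So these indices contribute at most $C\Gamma\Lambda^{j-J}\|r\|_{-1}$.

For the part $g$, note that difference quotients commute with $Y_j$. By Cauchy–Schwarz and (7), the root mean square of a difference quotient of $Y_jg$ on $h_j(n+[-1,1]^d)$ is at most $Ch_J^{-d/2}\Lambda_0^{j-J}\|g\|_*$. Let $\bar g$ be the mean of $Y_jg$ on the cube with $n=0$. Poincaré's inequality along a chain of overlapping cubes gives
$$|Y_jg-\bar g|_{j,n}\le C(1+|n|)h_jh_J^{-d/2}\Lambda_0^{j-J}\|g\|_*\le C(1+|n|)\Gamma\Lambda^{j-J}\|g\|_* .$$
This proves (12) with $\zeta_j=\zeta+\bar g$.

Translations by $h_l\mathbb Z^d$ commute with all operators of levels above $l$. Therefore (5) gives, near the origin,
$$Y_jABf=AB_{>j}Y_jf+A\Pi_j\sum_{i=J}^j(y_\alpha SP)^{j-i}c_i, \tag{13}$$
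where
$$c_J=B_J\Pi_J^*f,\qquad c_i=Y^{(i)}\bar N_i\Pi_i^*Y_{i-1}f\quad(i>J).$$

From the first term of (13) subtract $AB_{>j}\zeta_j$, which lies in $\mathcal P_j$ by (11). By (8) and (12), this term contributes at most $CD_j$ to $M_j(ABf)$.

For $i>J$, relations (9), (11) and (12) give a constant $\bar c_i$ with
$$h_i^{-2}|c_i(h_in)-\bar c_i|\le C2^{|n|}D_{i-1}\qquad\text{for }|n|\le2^{i-J}+\rho .$$
For $i=J$, (6) and Assumption 2.2 give $\|c_J\|_{H^1}\le C\|f\|_{-1}$. Hence $h_J^{-2}|c_J|\le C\Gamma\|f\|_{-1}\le CD_J$ pointwise, and we take $\bar c_J=0$.

The values of $(y_\alpha SP)^{j-i}c_i$ on $|n|\le2^{j-J}+\rho$ depend only on the values of $c_i$ on $|n|\le2^{i-J}+\rho$. So we may set $c_i-\bar c_i$ to zero outside the latter set. Since
$$h_j^{-2}(y_\alpha SP)^{j-i}=T_\alpha^{j-i}h_i^{-2},$$
Lemma 2.1 and (10) yield
$$M_j(ABf)\le C\sum_{i=J}^j\Lambda^{j-i}D_i .$$
Now $D_i\le C\Lambda_1^{i-J}(|||r|||+\Gamma\|g\|_*)$ and $\Lambda/\Lambda_1=e^{-a^2}<1$. Summing the geometric series, and using $\|ABf\|_{-1}\le C\|f\|_{-1}$, completes the proof. $\square$

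### 2.3. Proof of Theorem 2.2

Write $v=v_k$ and $r=Av$. Lemma 2.2 and induction on $k$ give
$$|||r|||\le\Gamma(C\Theta)^k,$$
for every $J$, every good node, and every $|\alpha|=a$. It suffices to prove (3) for $\eta=h_j$, $0\le j\le L$. Let $J\le j$, and put
$$W=\|r\|_{(h_j)}+(C\Theta)^k.$$

*An average at one good node.* Let $\psi_j(x)=\prod_i\max(0,1-|x_i|/h_j)$, sampled on the finest grid. Define
$$\varphi_\alpha=2^{d(j-J)}Y_j\psi_j,\qquad G(\alpha)=h_J^{-d}(r,\varphi_\alpha)=h_j^{-d}(Y_jr,\psi_j).$$
Then $G$ is a polynomial in $\alpha$. We bound it in two ways on $|\alpha|=a$.

The translates of $\psi_j$ by $h_j\mathbb Z^d$ sum to one, so $\psi_j$ is orthogonal to $\mathcal P_j$. Also $\|\psi_j\|_1\le Ch_j^{d/2-1}$. Hence
$$|G(\alpha)|\le CM_j(r)\le C\Gamma W\Lambda_1^{j-J}. \tag{14}$$

Next, $\varphi_\alpha$ is the multilinear interpolant on level $j$ of $(y_\alpha U)^{j-J}\mathbf e$. Lemma 2.1 gives $\|\varphi_\alpha\|+h_j\|\varphi_\alpha\|_1\le Ch_J^{d/2}\Lambda_0^{j-J}$. Hence
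$$|G(\alpha)|\le C\Gamma W\Lambda_0^{j-J}. \tag{15}$$

Since $\log|G|$ is subharmonic, $\log|G(0)|$ is at most its mean over the circle. Use (14) where $\operatorname{Re}\alpha>0$, and (15) elsewhere. The mean of $\max(\operatorname{Re}\alpha,0)$ is $a/\pi$. By the choice of $a$,
$$|G(0)|\le C\Gamma We^{(-a/\pi+(C_0+1)a^2)(j-J)}\le C\Gamma We^{-a(j-J)/(2\pi)}. \tag{16}$$

*Summation over the good nodes.* By (4), $\varphi_0$ is bounded, has difference quotients $O(h_J^{-1})$, and is supported within $Ch_J$ of the origin. Its translates by $h_J\mathbb Z^d$ sum to one, because $y_0U1=1$. Let $\bar v(x_0)$ be the mean of $v$ on the cube of side $h_J$ centered at $x_0$. Summing over the good nodes of all cells, put
$$\tilde v=\sum_{x_0}\bar v(x_0)\varphi_0(\cdot-x_0).$$

Outside a strip of width $Ch_J$ around the cell boundaries, Poincaré's inequality bounds the norm of $v-\tilde v$ by $Ch_J\|v\|_1$. On a strip of that width, the trace inequality bounds the norms of $v$ and $\tilde v$ by $Ch_J^{1/2}\|v\|_1$. Thus
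$$\|v-\tilde v\|\le Ch_J^{1/2}\|v\|_1,\qquad\|v-\tilde v\|_1\le Ch_J^{-1}\|v\|_1,\qquad\sum_{x_0}h_J^d|\bar v(x_0)|\le C\|v\|_1 .$$
Since $\|v\|_1^2=(r,v-\tilde v)+(r,\tilde v)$, these bounds and (16) give
$$\|v\|_1\le CW\Big(h_J^{1/2}+h_j/h_J+h_J^{-2-d/2}e^{-a(j-J)/(2\pi)}\Big).$$
Take $J=\lfloor\kappa j\rfloor$ with $\kappa>0$ small and fixed. All three terms are then $O(h_j^{\delta_0})$ for some $\delta_0\in(0,1]$. $\square$

### 2.4. Proof of Theorem 2.1

Put $\delta=\delta_0/2$ and $\varepsilon_k=(Br_k,r_k)^{1/2}$, which is equivalent to $\|r_k\|_{-1}$. The Ritz values do not increase, so $|\lambda_k|$, $\|u_k\|_1$ and $\varepsilon_k$ are bounded.

For a small fixed $\vartheta>0$, the vector $y=u_k-\vartheta t_k\in\mathcal U_{k+1}$ satisfies $((H-\lambda_k)y,y)\le-\vartheta\varepsilon_k^2$ and $\|y\|\le C$. Hence
$$\lambda_k-\lambda_{k+1}\ge c\varepsilon_k^2. \tag{17}$$

In the scalar product $(B^{-1}\cdot,\cdot)$, the vector $t_l$ has norm $\varepsilon_l$ and is orthogonal to $\mathcal U_l$. Splitting off $t_{k-1},t_{k-2},\dots$ in turn, we can write every $u\in\mathcal U_k$ as
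$$u=zu_0+\sum_{l<k}c_lt_l,\qquad|z|\le C\|u\|_1,\qquad|c_l|\varepsilon_l\le C\|u\|_1. \tag{18}$$

*A lower bound in terms of the coefficients.* Let $k\ge1$, and suppose that
$$u_i=z_iu_0+\sum_{l<i}c_{il}t_l,\qquad|z_i|,\ |c_{il}|\le\Theta\qquad(0\le i\le k), \tag{19}$$
with $z_0=1$. Put $v_i=u_i-z_iu_0$. Then
$$r_l=Av_l+f_l,\qquad f_l=z_lAu_0+(V-\lambda_l)u_l,\qquad\|f_l\|_*\le C\Theta .$$
So $v_1,\dots,v_k$ is $C\Theta^2$-admissible.

The quadratic form of $H-\lambda_0$ vanishes at $u_k-v_k$. By (17),
$$c\gamma^2\le\lambda_0-\lambda_k=-((H-\lambda_0)v_k,\,2u_k-v_k).$$
Hence $\|v_k\|_1\ge c$, and Theorem 2.2 gives
$$\|r_k\|_{(\eta)}\ge c\eta^{-\delta_0}-(C\Theta)^{2k}\qquad(h\le\eta\le1).$$
We use this with $\eta=h$, and with $\eta=\eta_k:=(C'\Theta)^{-2k/\delta_0}$. Here $C'$ is so large that the right side is at least one at $\eta_k$. We obtain
$$\|r_k\|\ge ch^{-\delta_0}-(C\Theta)^{2k},\qquad\text{and}\qquad\|r_k\|_{-1}\ge\eta_k\ \text{ if }h\le\eta_k. \tag{20}$$

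*Part 1.* Suppose that $\varepsilon_0,\dots,\varepsilon_{k-1}$ are bounded below for all small $h$. This is true for $k=1$. By (18), the representation (19) holds with $\Theta$ independent of $h$. Then (20) shows that $\varepsilon_k$ is bounded below, and that $\|r_k\|\ge h^{-\delta}$, for all small $h$. Induction proves part 1.

*Part 2.* Let $u^*$ be a unit eigenvector for $\lambda^*$, and choose signs so that $(u_k,u^*)\ge0$. Let $e$ be the component of $u_k$ orthogonal to $u^*$. Then
$$(r_k,e)=((H-\lambda_k)e,e)\ge\max(\gamma\|e\|^2,\ \|e\|_1^2-C\|e\|^2)\ge c\|e\|_1^2 .$$
Therefore $\|u_k-u^*\|_1\le C\varepsilon_k$ and $\lambda_k-\lambda^*\le C\varepsilon_k^2$. With (17), this shows that $\lambda_k-\lambda^*$ is equivalent to $\varepsilon_k^2$ and contracts by a fixed factor at each step. So for some $q<1$,
$$\varepsilon_i\le Cq^{i-l}\varepsilon_l\qquad(i\ge l).$$
This proves the upper bound.

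Now apply (18) to $u_{i+1}-u_i\in\mathcal U_{i+1}$, whose energy norm is at most $C\varepsilon_i$. Its coefficient of $t_l$ is $O(q^{i-l})$, and its coefficient of $u_0$ is $O(q^i)$. Summing over $i$ gives (19) with $\Theta$ independent of both $h$ and $k$. The lower bounds for $k\le c\log(1/h)$ follow from (20). $\square$

### 2.5. Linear Systems

For $Ax=f$ with initial iterate zero, the stationary V-cycle iteration, Chebyshev acceleration, conjugate gradients, and left or right preconditioned GMRES all choose their $k$th iterate from
$$\mathcal K_k=\operatorname{span}\big(Bf,(BA)Bf,\dots,(BA)^{k-1}Bf\big).$$
The next theorem concerns the whole space, with no restriction on coefficients.

**Theorem 2.3.** *Let Assumptions 2.1–2.3 hold, and let $f$ be the vector of nodal values of a fixed nonzero Lipschitz function. For $h$ sufficiently small, $1\le k\le c\log(1/h)$, and every $x\in\mathcal K_k$,*
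$$\|Ax\|\ge h^{-\delta}\|x\|_1,\qquad\|f-Ax\|^2\ge(1-Ch^\delta)\|f\|^2,\qquad\|A^{-1}f-x\|_1\ge C^{-k}.$$
*For each fixed $\tau\in(0,1)$, the least $k$ for which some $x\in\mathcal K_k$ satisfies $\|f-Ax\|\le\tau\|f\|$ has exact order $\log(1/h)$.*

*Proof.* For small $h$ we have $\|f\|_*\le C$ and $\|f\|_{-1}\ge c$. Let $x_k$ be the conjugate gradient iterates, and put $r_k=f-Ax_k$. Define $t_k$ and $\varepsilon_k$ from $r_k$ as before. The vectors $t_0,\dots,t_{k-1}$ span $\mathcal K_k$ and are orthogonal in $(B^{-1}\cdot,\cdot)$. So
$$x_k=\sum_{l<k}c_{kl}B(f-Ax_l),\qquad c_{kl}=(x_k-x_l,r_l)/\varepsilon_l^2,$$
where terms with $\varepsilon_l=0$ are omitted.

Since $\|x_k-x_l\|_1\le\|r_l\|_{-1}$, the coefficients are bounded. The iterates are therefore admissible with a fixed $\Theta$. Also $\|x_k\|_1\ge\|x_1\|_1\ge c$. The argument that gave (20) now gives
$$\|r_k\|_{-1}\ge C^{-k}\qquad\text{for }1\le k\le c\log(1/h).$$
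This is the third inequality, because $x_k$ minimizes the energy error over $\mathcal K_k$.

This lower bound controls the coefficients of every other element of $\mathcal K_k$. If $x\in\mathcal K_k$ and $\|x\|_1=1$, then $x=\sum_{l<k}c_lt_l$ with $|c_l|\le C/\varepsilon_l\le C_1^k$. Thus $x_1,\dots,x_{k-1},C_1^{-k}x$ is admissible with a fixed $\Theta$. Theorem 2.2 with $\eta=h$ gives
$$\|Ax\|\ge ch^{-\delta_0}-(CC_1)^k .$$
After decreasing the constant in the range of $k$, we obtain the first inequality.

For the second, put $\eta=h^\delta$ and $f_\eta=f\min(1,\operatorname{dist}(\cdot,\partial\Omega)/\eta)$. Then $\|f-f_\eta\|\le C\eta^{1/2}$ and $\|f_\eta\|_1\le C\eta^{-1/2}$. Hence
$$|(f,Ax)|\le C\eta^{1/2}\|Ax\|+C\eta^{-1/2}\|x\|_1\le Ch^{\delta/2}\|Ax\|.$$
It follows that $\|f-Ax\|^2\ge\|f\|^2-Ch^\delta$, which is the second inequality.

That inequality gives the lower bound on the iteration count. The usual conjugate gradient estimate gives $\|r_k\|\le Ch^{-1}q^k$, and hence the upper bound. $\square$

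With a preconditioner that inverts the principal part exactly, conjugate gradients converges superlinearly [Winther, 1980]. The same behavior is visible for the Davidson algorithm in Table 1 of [Kelley et al., 2020]. The lower bounds $C^{-k}$ in Theorems 2.1 and 2.3 show that with a V-cycle any superlinear phase recedes to infinity as $h\to0$.

## 3. Examples

### 3.1. Standard Smoothers

Assumption 2.2 follows from the usual approximation and smoothing properties,
$$0\le A_j^{-1}-P_jA_{j-1}^{-1}P_j^*\le Ch_j^2I,\qquad\bar N_j\ge ch_j^2I,\qquad\|S_j\|\le C. \tag{21}$$
We recall the argument, which goes back to [Braess and Hackbusch, 1983]. Induction in (1) gives $B_j\le A_j^{-1}$. If $B_{j-1}\ge c_1A_{j-1}^{-1}$ with $c_1$ small, then
$$B_j\ge\bar N_j+c_1S_j(A_j^{-1}-Ch_j^2I)S_j^*\ge c_1A_j^{-1}+(1-C'c_1)\bar N_j\ge c_1A_j^{-1}.$$
Repeating a convergent sweep only increases $\bar N_j$, so it suffices to check its lower bound for one sweep.

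**Finite differences.** Let $\Omega=(0,1)^d$ be a single cell, and let $A_j$ be the $(2d+1)$-point negative Laplacian. Then $P_j^*$ is full weighting. The modes $\prod_i\sqrt2\sin(\pi\xi_i\,\cdot)$, $1\le\xi_i<2^j$, are orthonormal eigenvectors of $A_j$. The eigenvalues are $4h_j^{-2}x$, where
$$x=\sum_ix_i,\qquad x_i=\sin^2(\pi\xi_ih_j/2).$$

Each mode of level $j-1$ has $2^d$ aliases on level $j$, obtained by replacing some of the $x_i$ by $1-x_i$. We index them by $\iota$, with $\iota=0$ for the mode itself. Then $x^\iota\ge1/2$ for $\iota\ne0$. Interpolation has coefficients $\pm p^\iota$, and the coarse eigenvalue is $4h_j^{-2}\bar x$, where
$$p^\iota=\prod_i(1-x_i^\iota),\qquad\bar x=\sum_ix_i(1-x_i).$$
These quantities satisfy
$$\sum_\iota p^\iota=1,\qquad x^\iota p^\iota\le\bar x\le x^\iota,\qquad1-p^\iota\le x^\iota. \tag{22}$$
The remaining modes are orthogonal to the range of $P_j$ and have $x\ge1/2$.

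On a set of aliases, $I-A_j^{1/2}P_jA_{j-1}^{-1}P_j^*A_j^{1/2}$ equals $I-yy^T$, with $y_\iota^2=x^\iota(p^\iota)^2/\bar x$. By (22) this matrix is nonnegative, and its diagonal entries are at most $2x^\iota$. So it is at most $2^{d+1}\operatorname{diag}(x^\iota)$. This proves the first part of (21).

- *Damped Jacobi, $d\ge2$.* With $\nu\ge1$ sweeps of weight $0<\omega<1$, the symbol is $s=(1-2\omega x/d)^\nu$. So $1-s^2\ge cx$, which gives (21). On the coordinate axes $x\le1$, so $s>0$ there.
- *Red–black Gauss–Seidel, $d\ge3$.* For one sweep, $\bar N_j=N_j\operatorname{diag}(A_j)N_j^*\ge ch_j^2I$. Put $t=d^{-1}\sum_i\cos\theta_i$. After $\nu$ sweeps, a wave has amplitudes $t^{2\nu-1}$ and $t^{2\nu}$ on the two colors. Thus $s=t^{2\nu-1}(1+t)/2$. On the axes $t\ge1-2/d>0$, so $s>0$ there.

In both cases Assumptions 2.1–2.3 hold for every $\nu$. The operator $A$ may also be a central difference Laplacian of any fixed even order, with odd reflection at the boundary.

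**Finite elements.** Consider linear elements for the Laplacian on a convex polytope, with $\nu$ Jacobi sweeps of weight $0<\omega<2/(d+1)$. The first part of (21) is the usual $L^2$ error estimate. The rest follows from $A_j\le(d+1)\operatorname{diag}(A_j)$. In each cell, each condition in Assumption 2.3 excludes one weight, and the excluded weights tend to infinity with $l$. So the theorems hold for every $\nu$ and all but finitely many such $\omega$.

### 3.2. A Consistent and Stable V-Cycle

Assumption 2.3 cannot be dropped, and violating it deliberately repairs the preconditioner. We return to finite differences, with $A=A_L$. We identify $X_j$ with the span of its sine modes in $L^2(\Omega)$, and let $E^h$ be the orthogonal projection onto $X_L$.

**Proposition 3.1.** *Let $d=2$ or $3$. Smooth with one Jacobi sweep of weight $d/2$ and $\nu\ge1$ sweeps of weight $1/2$. Then $\|I-AB\|\le C/\nu$, with $C$ independent of $h$ and $\nu$, and $ABE^h$ converges strongly in $L^2(\Omega)$. If $V\ge0$, then (2) holds for all $f\in L^2(\Omega)$.*

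*Proof.* The symbol is $\sigma(x)=(1-x)(1-x/d)^\nu$. It satisfies $|\sigma(x)|\le|1-x|$ and $1-\sigma^2\ge cx$ on $[0,d]$, and $|\sigma|\le1/2$ on $[1/2,d]$. In particular (21) holds. Treating $z\le1$ and $z\ge1$ separately, we find
$$|\sigma(t+z)|+|\sigma(1-t+z)|\le1\qquad(0\le t\le1,\ 0\le z\le d-1). \tag{23}$$

Let $G_j=A_jS_jP_jA_{j-1}^{-1}$. Its coefficients are $\pm g^\iota$, where $g^\iota=x^\iota p^\iota\sigma(x^\iota)/\bar x$. They satisfy
$$|g^\iota|\le|\sigma(x^\iota)|,\qquad\sum_\iota|g^\iota|\le1. \tag{24}$$
The first bound follows from (22). For the second, expand $x^\iota=\sum_ix_i^\iota$. In the $i$th term, pair the aliases that differ only in coordinate $i$. By (23) that term contributes at most $x_i(1-x_i)/\bar x$.

By (22) and (24), the numbers $g^0$, $p^0$ and $\sigma(x^0)$ are $1+O(x^0)$, while $g^\iota$ and $p^\iota$ are $O(x^0)$ for $\iota\neq0$. These constants may depend on $\nu$.

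*The norm bound.* The operators $F_j=I-A_jB_j$ satisfy
$$F_j=(S_j-G_jP_j^*)S_j+G_jF_{j-1}P_j^*S_j .$$
Put $D=(I-S_j^2)^{1/2}$. From $\|P_j\|\le1$, (24), and $|\sigma|+(1-\sigma^2)/2\le1$, we get
$$\|Du\|^2+\|P_j^*S_ju\|^2\le\|u\|^2,\qquad\tfrac12\|Dv\|^2+\|G_j^*v\|^2\le\|v\|^2. \tag{25}$$

For $\nu=1$, the entries of $S_j-G_jP_j^*$ on a set of aliases are bounded, and they are $O(x^0)$ in row and column $0$. So entry $(\iota,\iota')$ is at most $C(x^\iota x^{\iota'})^{1/2}$. For general $\nu$, row $\iota$ is multiplied by $\phi(x^\iota)$, where $\phi(x)=(1-x/d)^{\nu-1}$. We have $|\sigma|\le\phi$ and
$$1-\sigma^2\ge1-\phi^2+cx\phi^2\ge c'\nu x\phi^2,$$
with $c,c'$ independent of $\nu$. Including the remaining modes, where $x\ge1/2$, we conclude that
$$|((S_j-G_jP_j^*)S_ju,v)|\le(C/\nu)\|Du\|\,\|Dv\|.$$
By (25) and Cauchy–Schwarz, $\|F_{j-1}\|\le\sqrt2C/\nu$ implies the same bound for $\|F_j\|$. The induction starts at $X_0=\{0\}$.

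*Strong convergence.* Fix $\nu$. By (5),
$$AB=\sum_jG_L\cdots G_{j+1}(I-S_j^2)\Pi_j^*,\qquad\|G_i\|\le1 .$$
For a fixed mode $u$, the vector $(I-S_j^2)\Pi_j^*u$ converges as $L\to\infty$ and has norm $O(4^{-j})$. So it suffices to show that $G_L\cdots G_{j+1}u$ converges for each mode $u$ of level $j$.

By (24), the coefficients of this vector have $\ell^1$ norm at most one. Each coefficient converges, because for a fixed mode $g^0=1+O(4^{-i})$ on level $i$. New modes are created with factors $g^\iota$ of modulus at most $1/2$, and for a fixed parent mode these factors are $O(4^{-i})$. Hence for each $\epsilon>0$ only finitely many modes ever have a coefficient larger than $\epsilon$. The other coefficients have $\ell^2$ norm at most $\epsilon^{1/2}$. This proves convergence.

Finally, put $M^{-1}=(-\Delta)^{-1}\lim_{h\to0}ABE^h$. The sine expansion shows that $AE^hu\to-\Delta u$ for $u\in H^2\cap H_0^1$. Thus $A(BE^hf-E^hM^{-1}f)\to0$. Since $V\ge0$ and $A^{-1}$ are uniformly bounded, (2) follows. $\square$

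For large enough $\nu$, the stationary iteration and right preconditioned GMRES with this cycle reduce the Euclidean residual at a mesh-independent rate.

### 3.3. The Size of the Effect

Our proof does not give the best exponent. In one dimension the growth after a single cycle can be found exactly. Take one Jacobi sweep of weight $\omega\in(0,1)$, put $\beta=1-\omega$, and let $f$ be the lowest sine mode.

The operators $G_j$ of § 3.2 now have coefficients $\pm(\beta\pm\omega\cos\theta)$, and nonnegative entries in the nodal basis. The vector $ABf$ is a sum of the nonnegative vectors $G_L\cdots G_{j+1}f$, with positive weights of order $4^{-j}$.

Let $Q_l(\theta)$ be the squared norm of the image of a mode of angle $\theta$ under $l$ successive operators $G_j$. Then $Q_0=1$ and
$$Q_l(2\theta)=(\beta+\omega\cos\theta)^2Q_{l-1}(\theta)+(\beta-\omega\cos\theta)^2Q_{l-1}(\pi-\theta).$$
On the span of $1$ and $\cos\theta$, this recursion has the matrix
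$$\begin{pmatrix}2\beta^2+\omega^2&2\beta\omega\\ \omega^2&2\beta\omega\end{pmatrix}.$$
So $\|ABf\|$ has exact order $\kappa^{L/2}$, where $\kappa$ is the larger eigenvalue.

In dimension $d$, with periodic conditions in the other directions, the same calculation applies to data that depend on one coordinate, with $\omega$ replaced by $\omega/d$. Table 1 gives some values.

Table 1: Asymptotic growth of $\|ABf\|$ per halving of $h$.

| $d$ | $\omega$ | $\sqrt\kappa$ |
|---|---|---|
| 2 | 4/5 | 1.011 |
| 3 | 6/7 | 1.071 |
| 3 | 2/3 | 1.130 |

The real space computations in [Kelley et al., 2020] span one halving of $h$, so growth of this size would be hard to see there. They also use a block iteration and nonlocal pseudopotentials, and we make no claim about that particular code.

## 4. Conclusions

For V-cycles that satisfy Assumptions 2.1–2.3, optimality in the energy norm does not give mesh-independent iteration counts under the usual residual test, even for smooth data. The count has exact order $\log(1/h)$ for the Davidson algorithm started below the second eigenvalue, and for the best Krylov method for a linear system.

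There are two remedies. In those same situations, terminating on $(Br_k,r_k)^{1/2}$, which costs one extra scalar product, gives a bounded count. Alternatively, for finite differences on the square or cube, the smoother of § 3.2 gives a V-cycle that satisfies the preconditioner hypotheses of [Kelley et al., 2020].

## References

R. E. Bank and T. Dupont. An optimal order process for solving finite element equations. *Math. Comp.*, 36:35–51, 1981.

D. Braess and W. Hackbusch. A new convergence proof for the multigrid method including the V-cycle. *SIAM J. Numer. Anal.*, 20:967–975, 1983.

J. H. Bramble and J. E. Pasciak. New estimates for multilevel algorithms including the V-cycle. *Math. Comp.*, 60:447–471, 1993.

S. C. Brenner. Convergence of the multigrid V-cycle algorithm for second-order boundary value problems without full elliptic regularity. *Math. Comp.*, 71:507–525, 2002.

A. S. Cavaretta, W. Dahmen, and C. A. Micchelli. Stationary subdivision. *Mem. Amer. Math. Soc.*, 93(453), 1991.

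M. Charina, M. Donatelli, L. Romani, and V. Turati. Multigrid methods: grid transfer operators and subdivision schemes. arXiv:1608.03524, 2016.

*Convergence of multigrid methods in $L^p$- and $W^{1,p}$-norms.* Preprint, arXiv:2612.47065.

V. Faber, T. A. Manteuffel, and S. V. Parter. On the theory of equivalent operators and application to the numerical solution of uniformly elliptic partial differential equations. *Adv. Appl. Math.*, 11:109–163, 1990.

W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, Berlin, 1985.

C. T. Kelley, J. Bernholc, E. L. Briggs, S. Hamilton, L. Lin, and C. Yang. Mesh independence of the generalized Davidson algorithm. *J. Comput. Phys.*, 409:109322, 2020.

A. V. Knyazev. Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method. *SIAM J. Sci. Comput.*, 23:517–541, 2001.

A. V. Knyazev and K. Neymeyr. A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.*, 358:95–114, 2003.

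T. A. Manteuffel and S. V. Parter. Preconditioning and boundary conditions. *SIAM J. Numer. Anal.*, 27:656–694, 1990.

S. Oliveira. On the convergence rate of a preconditioned subspace eigensolver. *Computing*, 63:219–231, 1999.

P. Oswald. Intergrid transfer operators and multilevel preconditioners for nonconforming discretizations. *Appl. Numer. Math.*, 23:139–158, 1997.

P. S. Vassilevski. *Multilevel Block Factorization Preconditioners*. Springer, New York, 2008.

R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.*, 17:14–17, 1980.

M. H. Wong. The symmetric V-cycle can diverge under the multigrid axioms for cell-centred discretisations. arXiv:2607.23391, 2026.

A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
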